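\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\RR{\mathbb{R}}
\def\D{\mathcal{D}}
\def\qedp{\hfill{$\blacksquare$}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Synchronization in Networks of Identical Nonlinear Systems:\\ Making the Lyapunov Exponent Criterion Global}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies identical nonlinear systems that communicate over a directed, time-varying, uniformly connected graph. Diffusive coupling is known to synchronize them locally when their largest Lyapunov exponent is smaller than the consensus rate of the graph. For systems with a compact convex forward invariant set, we construct a dynamic coupling that synchronizes them exponentially from all initial states in that set under the same inequality, the exponent being maximized over the set. The coupling is explicit and time-invariant, has bounded states, and depends on neither the graph nor the number of agents. Chaotic dynamics are allowed. Under a tracking assumption the result extends to output feedback and to all smooth systems with a global attractor. The output feedback version contains the theorem of Scardovi and Sepulchre for linear systems.
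\end{abstract}

\section{Introduction}
Whether a network synchronizes depends on two rates: the rate at which the individual dynamics separate nearby states, and the rate at which communication brings them together.

For {\it linear} systems this comparison gives global results. Scardovi and Sepulchre \cite{SS} synchronize identical stabilizable and detectable systems without exponentially unstable modes over every uniformly connected graph. They remark that unstable modes are admissible if consensus is fast enough to dominate them. Later work treats heterogeneous agents \cite{WSA} and gives explicit bounds on the admissible instability; see \cite{CLH} and its references.

For {\it nonlinear} systems the comparison is between the largest Lyapunov exponent $\lambda$ of the agent and the consensus rate $\mu$ of the graph. The inequality $\lambda<\mu$ gives {\it local} synchronization under diffusive coupling. See \cite{PC} for fixed graphs, \cite{LAJ,YLC} for time-varying graphs, and \cite{XLW} for coupled nonlinear reference generators. The {\it global} results known to us need more. Yang et al.\ \cite{YMSHJ} obtain global exponential synchronization on uniformly strongly connected graphs when the Lipschitz constant of the vector field is small. The results of \cite{AJT,AAC} concern fixed undirected graphs and use a large gain and a contraction metric with special structure. The gap is real for diffusive coupling: two Duffing oscillators may fail to synchronize although $\lambda=0<\mu$ (Section \ref{sec:ex}).

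We close this gap with a dynamic coupling. The main result gives exponential synchronization from arbitrary initial states of the agents if (i) the free dynamics have a compact convex forward invariant set, and may in addition drive a linear system, (ii) an agent can track its free motions by output feedback, and (iii) the graph is uniformly connected, with $\mu$ larger than $\lambda$ and than the real parts of the linear modes. For linear agents (ii) follows from stabilizability and detectability, and we recover the main theorem of \cite{SS}. Any smooth system with a global attractor may be used in place of (i).

The controller adapts to the disagreement that it observes. After a finite transient it applies exactly the diffusive coupling, with the original weights. The length of the transient depends on the solution. In the nonlinear case, convergence to one particular free solution is proved only under an additional spectral gap condition.

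Other approaches are available with stronger resources. Agents that share a clock and can evaluate the flow over unbounded horizons may simply agree on an initial condition, for instance by the exact, discontinuous algorithm of \cite{CM}. Our controller is an autonomous differential equation with bounded states. It uses no clock and no labels, and it receives only the weighted sum of the differences with its neighbors.

Section \ref{sec:pre} introduces the two rates and the problem. Section \ref{sec:state} constructs the coupling for fully actuated agents. Section \ref{sec:out} treats output feedback and shows that a restriction on $\lambda$ is needed for linearized stability under any smooth coupling of this type. Section \ref{sec:ext} contains two extensions and Section \ref{sec:ex} gives examples.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation and Terminology}
The Euclidean norm and the induced matrix norm are written $|\cdot|$. For a family $z=(z_1,\dots,z_N)$ of vectors, $N\ge2$, put
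\[
\|z\|=\max_k|z_k|,\qquad \delta(z)=\max_{j,k}|z_j-z_k| .
\]
Differential equations and inequalities hold almost everywhere.

Let $f$ be a $C^2$ vector field on $\RR^n$ with flow $\varphi_t$. Let $X$ be a compact convex set with nonempty interior such that $\varphi_t(X)\subset X$ for $t\ge0$. Define
\begin{equation}\label{lambda}
\ell=\max_{x\in X}|Df(x)|,\qquad \lambda=\lim_{t\to\infty}\frac1t\log\max_{x\in X}|D\varphi_t(x)|,\qquad \lambda_+=\max(\lambda,0).
\end{equation}
By submultiplicativity the limit exists and equals the infimum over $t>0$. It is also the supremum of the top Lyapunov exponents of the ergodic invariant measures in $X$ \cite{Sch}. We use this last fact only in the examples.

\subsection{Communication Graphs}
A graph is given by measurable weights $a_{kj}:[0,\infty)\to[0,\gamma]$, with $a_{kk}=0$. We write $d=(N-1)\gamma$ and
\[
\D_kz=\sum_{j=1}^Na_{kj}(t)(z_j-z_k).
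\]
Connectivity is understood in the integral sense of Moreau \cite{Mo}, whose consensus theorem underlies \cite{SS}.
\begin{definition}
The graph is uniformly connected if there are $T,\alpha>0$ and a node, called the root, with the following property. For every $t\ge0$, each node can be reached from the root along arcs $j\to k$ that satisfy $\int_t^{t+T}a_{kj}\ge\alpha$.
\end{definition}
In the proofs the root is node $1$. The agents do not know which node it is.

\subsection{Convergence of consensus algorithms}
Let $\Phi(t,\tau)$ be the transition matrix of $\dot z_k=\D_kz$. It is stochastic. Let $\Delta(t)$ be the smallest number such that $\delta(\Phi(\tau+t,\tau)z)\le\Delta(t)\delta(z)$ for all $\tau\ge0$ and $z\in\RR^N$. Projection on lines gives the same inequality for vectors $z_k$. The function $\Delta$ is submultiplicative, and the {\it consensus rate} is
\[
\mu=-\lim_{t\to\infty}\frac1t\log\Delta(t).
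\]
For a fixed connected graph, $\mu$ is the smallest real part of a nonzero Laplacian eigenvalue. We need the following form of Moreau's theorem.

\begin{lemma}\label{le:cons}
For a uniformly connected graph there are $T_1,c_1>0$ such that $\Phi_{k1}(t,\tau)\ge c_1$ for all $k$ when $t-\tau\ge T_1$, and $\Phi_{11}(t,\tau)\ge c_1$ for all $t\ge\tau$. Moreover $\mu>0$.
\end{lemma}
\emph{Proof:} Put $c=e^{-dT}\min(1,\alpha)$ and $V_m=\{k:\Phi_{k1}(\tau+mT,\tau)\ge c^m\}$. Since $\dot\Phi_{k1}\ge-d\Phi_{k1}+a_{kj}\Phi_{j1}$, the set $V_{m+1}$ contains $V_m$ and the head of every arc that leaves $V_m$ in the corresponding window. Hence $V_{N-1}$ contains all nodes. Take $T_1=(N-1)T$ and $c_1=c^{N-1}$. The bound persists for $t-\tau\ge T_1$ by stochasticity, and $\Phi_{11}\ge e^{-dT_1}\ge c_1$ before that time. Finally $\Delta(T_1)\le1-c_1$. \qedp

\medskip
We also use a maximum principle. The term $\D_kz$ cannot increase $|z_k|$ when $|z_k|=\|z\|$, so
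\begin{equation}\label{mp}
\dot z_k=\D_kz-c_k(t)z_k+b_k,\quad c_k\ge c\qquad\Longrightarrow\qquad \tfrac{d}{dt}\|z\|\le-c\|z\|+\|b\|.
\end{equation}

\subsection{The Synchronization Problem}
Consider $N$ agents
\begin{equation}\label{plant}
\dot x_k=F(x_k,u_k),\qquad y_k=H(x_k).
\end{equation}
All agents run the same time-invariant controller. It reads $y_k$ and one signal $\D_kM$, where the message $M_j$ is a function of the output and the controller state of agent $j$.

\emph{Synchronization Problem:} Find a controller, independent of $N$ and of the graph, such that all differences $x_j-x_k$ and all inputs $u_k$ tend to zero exponentially.

Steering all agents to one stored trajectory would be a trivial solution. Our coupling instead preserves every free motion in $X$ as a synchronized motion; see Theorem \ref{th:main}(c).

\section{Synchronization of nonlinear systems with state feedback}\label{sec:state}
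In this section the agents are
\begin{equation}\label{full}
\dot w_k=f(w_k)+u_k,\qquad w_k(0)\in X,
\end{equation}
and we write $e_k=w_k-w_1$. We begin with an estimate near synchronization. Part (b) is a version with inputs of the known local criterion \cite{LAJ,YLC}. Part (a) allows an extra attraction toward the root.

\begin{lemma}\label{le:loc}
Let the graph be uniformly connected, $0<\nu<\mu-\lambda_+$ and $g>0$. There are $P,C,\delta_0>0$ with the following property. Suppose that $w_k(t)\in X$ and
\[
\dot w_k=\varrho(t)f(w_k)+\D_kw-\kappa_k(t)e_k+\epsilon_k(t),
\]
where $\varrho\in[0,1]$ and $\kappa_k\in[0,g]$ are measurable and $\epsilon_k$ is locally integrable.

(a) For every $t$,
\[
\|e(t+P)\|\le\tfrac14\|e(t)\|+C\|e(t)\|^2+C\sum_j\Phi_{1j}(t+P,t)|e_j(t)|+C\int_t^{t+P}\big(\|\epsilon\|+|\D_1w|\big).
\]

(b) If all $\kappa_k$ vanish and $\delta(w)\le\delta_0$ on $[t_0,t]$, then
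\[
\delta(w(t))\le Ce^{-\nu(t-t_0)}\delta(w(t_0))+C\int_{t_0}^te^{-\nu(t-\tau)}\|\epsilon(\tau)\|\,d\tau .
\]
\end{lemma}
\emph{Proof:} The function $\Gamma(P)=\max\{|D\varphi_\tau(x)|:x\in X,\ 0\le\tau\le P\}$ has exponential growth rate $\lambda_+$. Fix $P$ with $\Gamma(P)\Delta(P)\le e^{-\nu P}/8$.

On $[t,t+P]$ let $x$ solve $\dot x=\varrho f(x)$, $x(t)=w_1(t)$. It stays in $X$. Let $\dot\Psi=\varrho Df(x)\Psi$ with $\Psi(t)$ the identity. This is a time change of the variational equation, so $|\Psi|\le\Gamma(P)$ and $|\Psi^{-1}|\le e^{\ell P}$. The differences $z_k=w_k-x$ satisfy $z(t)=e(t)$ and
\[
\dot z_k=\varrho\,(f(w_k)-f(x))+\D_kz-\kappa_kz_k+\tilde\epsilon_k,\qquad \tilde\epsilon_k=\epsilon_k+\kappa_kz_1 .
\]
Put $J=\int_t^{t+P}\|\tilde\epsilon\|$. By (\ref{mp}), $\|z\|\le e^{\ell P}(\|e(t)\|+J)$ on the window. Since $\|z\|$ is also bounded by the diameter of $X$, we get $\|z\|^2\le C(\|e(t)\|^2+J)$. The vectors $\bar z_k=\Psi^{-1}z_k$ satisfy
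\[
\dot{\bar z}_k=\D_k\bar z-\kappa_k\bar z_k+O(|\tilde\epsilon_k|+|z_k|^2).
\]
Therefore
\begin{equation}\label{window}
z_k(t+P)=\Psi(t+P)\sum_j\Phi^\kappa_{kj}\,e_j(t)+O(\|e(t)\|^2+J),
\end{equation}
where $\Phi^\kappa$ is the transition matrix of $\dot z_k=\D_kz-\kappa_kz_k$ over the window. Entrywise, $0\le\Phi^\kappa\le\Phi(t+P,t)$.

For (a), note that
\[
\sum_j\Phi_{kj}(t+P,t)|e_j(t)|\le\sum_j\Phi_{1j}(t+P,t)|e_j(t)|+\Delta(P)\|e(t)\|
\]
and $\|e\|\le2\|z\|$. Gronwall's inequality gives $|z_1|\le C\int_t^{t+P}(|\epsilon_1|+|\D_1w|)$, which bounds $J$ as required.

For (b), we have $\Phi^\kappa=\Phi(t+P,t)$ and $\tilde\epsilon=\epsilon$. If $\delta_0$ is small, (\ref{window}) gives $\delta(w(t+P))\le e^{-\nu P}\delta(w(t))+CJ$. Iterate this, and use the bound on $\|z\|$ for the last incomplete window. \qedp

\medskip
We now define the controller. Put $g=\ell+1$. Fix a smooth function $\chi:\RR\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and let
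\[
h(\theta)=2\chi(4\sin\theta),\qquad \rho(\theta)=1-\chi(h(\theta)).
\]
Modulo $2\pi$, we have $h=0$ on $[-\pi,0]$ and $\rho=0$ on $[\pi/6,5\pi/6]$. Also $\rho=1$ wherever $h\le1$, so that $1-\rho\le h$. With the abbreviations
\[
\rho_k=\rho(\theta_k),\qquad \kappa_k=g\,\chi(r_k|s_k-w_k|^2),\qquad
q_k=\sum_ja_{kj}|w_j-w_k|^2+|s_k-w_k|^2+h(\theta_k)^2,
\]
the closed-loop system is
\begin{subequations}\label{cl}
\begin{align}
\dot w_k&=\rho_kf(w_k)+\D_kw+\kappa_k(s_k-w_k),\label{clw}\\
\dot s_k&=\rho_kf(s_k)+\sum_ja_{kj}\frac{\omega_j}{\omega_k}(s_j-s_k)+\frac{g}{r_k\omega_k}(w_k-s_k),\label{cls}\\
\dot\omega_k&=g\,(1/r_k-\omega_k)+\D_k\omega,\\
\dot v_k&=-v_k+q_k+\D_kv,\\
\dot r_k&=v_k,\\
\dot\theta_k&=v_k/r_k+\D_k\theta .
\end{align}
\end{subequations}
Equation (\ref{clw}) defines $u_k$. The controller has $n+4$ states and is as smooth as $f$. It can be implemented with the message $M=(w,|w|^2,\omega s,\omega,v,\theta)$, because
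\[
\sum_ja_{kj}|w_j-w_k|^2=\D_k|w|^2-2w_k^T\D_kw,\qquad \sum_ja_{kj}\omega_j(s_j-s_k)=\D_k(\omega s)-s_k\D_k\omega .
\]
A state is {\it admissible} if $w_k,s_k\in X$, $\omega_k>0$, $v_k\ge0$ and $r_k\ge1$ for all $k$; the phases $\theta_k\in\RR$ are arbitrary. The controllers are {\it at rest} if $s_k=w_k$, $\omega_k=r_k=1$, $v_k=0$ and $\theta_k=-\pi/2$.

The design combines two mechanisms. The variable $v_k$ measures the disagreement at agent $k$ and upstream of it, and $r_k$ accumulates it. The state $s_k$ averages upstream states with weights $1/r_j$, so an agent that keeps disagreeing loses influence and is pulled toward the others. If the root itself keeps seeing disagreement, the phases advance and all agents suspend their dynamics, for longer and longer periods. Recovering $s$ as the ratio of two communicated signals is the device of push-sum algorithms \cite{KDG}. Advancing a schedule until the error becomes integrable is an idea from universal adaptive control \cite{Ma}.

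\begin{theorem}\label{th:main}
Let $f$ be $C^2$ and let $X$ be compact, convex and forward invariant. Assume that the graph is uniformly connected and that $\lambda<\mu$. Let $0<\nu<\mu-\lambda_+$.

(a) Every solution of (\ref{cl}) with an admissible initial state exists for all $t\ge0$ and stays in a compact set of admissible states. It satisfies $\delta(w(t))+\|u(t)\|\le Ce^{-\nu t}$, where $C$ depends on the solution.

(b) Along every such solution, $u_k=\D_kw$ for all $k$ after a finite time.

(c) There are $\delta_1,C_1>0$, independent of the solution and of $t_0$, with the following property. If the controllers are at rest at time $t_0$ and $\delta(w(t_0))\le\delta_1$, then $u_k=\D_kw$ and $\delta(w(t))\le C_1e^{-\nu(t-t_0)}\delta(w(t_0))$ for all $t\ge t_0$.
\end{theorem}
\emph{Proof:} The inequalities $v_k\ge0$, $r_k\ge1$ and $\omega_k(t)\ge e^{-gt}\min_j\omega_j(0)$ are preserved. Among the points $w_k,s_k$, consider one that is farthest from $X$. By convexity the attraction terms in (\ref{clw}) and (\ref{cls}) do not increase its distance to $X$. By invariance, $f$ increases it at a rate at most proportional to that distance. Hence all these points stay in $X$. It follows that $q$, $v$ and $\omega$ are bounded, that $r$ and $\theta$ grow at most linearly, and that the solution is global.

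Fix a solution. In Steps 1--6, $C$ and $c$ denote positive constants that may depend on the solution but not on time. Since $v_1$ is bounded and $r_1\ge1$,
\begin{equation}\label{slow}
r_1(\tau)\le r_1(t)\le(1+C(t-\tau))\,r_1(\tau)\qquad(t\ge\tau).
\end{equation}
In particular, the convolution of $1/r_1$ with a decaying exponential is at most $C/r_1$.

Call a function $\psi\ge0$ {\it tame} if
\[
\int_0^t\psi^2\le Cr_1(t)\qquad\text{for all }t\ge0 .
\]
Functions in $L^2$ are tame, and so is $\sqrt{v_1}$. Tameness is preserved by sums and by convolution with a decaying exponential. By (\ref{slow}) it is also preserved by passing to $\psi(t+P)$ or to $\int_t^{t+P}\psi$. We show first that all errors are tame, and then that $r_1$ is bounded.

\medskip
\emph{Step 1: comparison with the root.} For $t\ge t_0$,
\begin{equation}\label{vform}
v(t)=e^{-(t-t_0)}\Phi(t,t_0)v(t_0)+\int_{t_0}^te^{-(t-\tau)}\Phi(t,\tau)q(\tau)\,d\tau .
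\end{equation}
Lemma \ref{le:cons} gives $v_k(t+T_1)\ge cv_1(t)$. Integrating, and using $r_k\ge1$ and the boundedness of $v_1$, we get
\begin{equation}\label{rlow}
r_k\ge c\,r_1 .
\end{equation}
Next,
\[
\omega_k(t)=e^{-gt}(\Phi(t,0)\omega(0))_k+g\int_0^te^{-g(t-\tau)}\sum_j\frac{\Phi_{kj}(t,\tau)}{r_j(\tau)}\,d\tau .
\]
Bound this above by (\ref{slow}) and (\ref{rlow}). For $t\ge T_1+1$, bound it below by keeping only $j=1$ and $\tau\in[t-T_1-1,t-T_1]$. With continuity on the initial interval, this gives
\begin{equation}\label{omega}
c/r_1\le\omega_k\le C/r_1 .
\end{equation}
The phases satisfy $\delta(\theta(t))\le\Delta(t)\delta(\theta(0))+\int_0^t\Delta(t-\tau)\max_k(v_k/r_k)(\tau)\,d\tau$. Here $v_k/r_k\le C/r_1$ and $\int(v_k/r_k)^2\le C\int\dot r_k/r_k^2\le C$. Writing $\beta=\max_k|\rho_k-\rho_1|$, we obtain
\begin{equation}\label{theta}
\delta(\theta)\le C/r_1,\qquad \delta(\theta)\in L^2,\qquad |\dot\theta_k|\le C/r_1,\qquad \beta\le C\delta(\theta).
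\end{equation}
Finally, (\ref{vform}) and $\Phi_{11}\ge c_1$ give
\begin{equation}\label{q1}
\int_0^te^{-(t-\tau)}q_1(\tau)\,d\tau\le Cv_1(t).
\end{equation}
Integration over $[0,t+1]$ shows that $\sqrt{q_1}$ is tame. The same then holds for $|\D_1w|$ and for $|b|$, where
\[
b=\D_1w+\kappa_1(s_1-w_1)=\dot w_1-\rho_1f(w_1).
\]

\emph{Step 2: $v_k$ detects the distance to the root.} We claim that
\begin{equation}\label{detect}
|e_k|\le C\big(\sqrt{v_k}+\sqrt{v_1}+e^{-t}\big).
\end{equation}
Let $m_k(0)=1$ and $\dot m_k=-gm_k+\D_km+{\bf 1}_{\{k=1\}}$. As in the proof of (\ref{omega}), $c\le m_k\le C$. Put $E_k=m_k|e_k|$. We have $|u_k|\le C\sqrt{q_k}$, because $1-\rho\le h$. We also have $e_1=0$ and $m_j|e_k|\le E_j+m_j|w_j-w_k|$. Therefore
\begin{align*}
\dot E_k&\le(\ell-g)E_k+\D_kE+\sum_ja_{kj}m_j|w_j-w_k|+m_k(|u_k|+|u_1|)\\
&\le-E_k+\D_kE+C(\sqrt{q_k}+\sqrt{q_1}).
\end{align*}
By comparison for positive linear systems,
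\[
E_k(t)\le Ce^{-t}+C\int_0^te^{-(t-\tau)}\Big(\sum_j\Phi_{kj}(t,\tau)\sqrt{q_j(\tau)}+\sqrt{q_1(\tau)}\Big)d\tau .
\]
The Cauchy--Schwarz inequality, (\ref{vform}) and (\ref{q1}) now give (\ref{detect}).

This has two consequences. First, $W=\max_k(r_1/r_k)|e_k|$ is tame. This follows from (\ref{rlow}), (\ref{detect}) and the integration by parts
\[
\int_0^t\frac{r_1^2}{r_k^2}\,v_k=\Big[-\frac{r_1^2}{r_k}\Big]_0^t+2\int_0^t\frac{r_1}{r_k}\,\dot r_1\le Cr_1(t).
\]
Second, $\sum_j\Phi_{1j}(t+P,t)|e_j(t)|$ is tame, because (\ref{vform}) gives
\[
\sum_j\Phi_{1j}(t+P,t)\sqrt{v_j(t)}\le\big(e^Pv_1(t+P)\big)^{1/2}.
\]

\emph{Step 3: the error $S=\max_k|s_k-w_1|$ is tame.} The vectors $p_k=\omega_k(s_k-w_1)$ satisfy
\begin{equation}\label{peq}
\dot p_k=-gp_k+\D_kp+\frac g{r_k}e_k+\omega_k\big[\rho_1(f(s_k)-f(w_1))+(\rho_k-\rho_1)f(s_k)-b\big].
\end{equation}
By (\ref{mp}) and (\ref{omega}), $\frac d{dt}\|p\|\le-\|p\|+C(W+\beta+|b|)/r_1$. Using (\ref{omega}) again, together with $r_1(t)\le Ce^{(t-\tau)/2}r_1(\tau)$, we get for all $t\ge t_0\ge0$
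\begin{equation}\label{Sest}
S(t)\le Ce^{-(t-t_0)/2}S(t_0)+C\int_{t_0}^te^{-(t-\tau)/2}(W+\beta+|b|)\,d\tau .
\end{equation}
Hence $S$ is tame.

\medskip
\emph{Step 4: $\|e\|$ is tame and all $r_k$ are comparable.} Write
\[
\dot e_k=\rho_1(f(w_k)-f(w_1))+\D_ke-ge_k+g(s_k-w_1)+(\rho_k-\rho_1)f(w_k)-b-R_k,
\]
where $R_k=(g-\kappa_k)(s_k-w_k)$. Fix $\varepsilon>0$. The definition of $\kappa_k$ gives $|R_k|\le g\sqrt{2/r_k}$, so $|R_k|\le\varepsilon$ when $r_k\ge2g^2/\varepsilon^2$. Otherwise $|e_k|\le2g^2W/\varepsilon^2$, and $|R_k|\le gS+2g^3W/\varepsilon^2$. By (\ref{mp}), $\frac d{dt}\|e\|+\|e\|$ is thus at most $\varepsilon$ plus a tame function. Consequently
\begin{equation}\label{eps}
\|e\|\le\varepsilon+\psi_\varepsilon\qquad\text{with $\psi_\varepsilon$ tame.}
\end{equation}

Apply Lemma \ref{le:loc}(a) with $\varrho=\rho_1$ and
\begin{equation}\label{input}
\epsilon_k=(\rho_k-\rho_1)f(w_k)+\kappa_k(s_k-w_1).
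\end{equation}
The last two terms of that estimate are tame by Steps 1--3. Since $\|e\|$ is bounded, (\ref{eps}) with $\varepsilon$ small bounds the quadratic term by $\frac14\|e\|$ plus a tame function. Hence $\|e(t+P)\|\le\frac12\|e(t)\|+\psi(t)$ with $\psi$ tame. If $Y(t)$ is the norm of $\|e\|$ in $L^2[0,t]$, it follows that
\[
Y(t)\le Y(t+P)\le Y(P)+\tfrac12Y(t)+C\sqrt{r_1(t)} .
\]
So $\|e\|$ is tame. Since $h(\theta_k)\le\sqrt{q_1}+C\delta(\theta)$, every $\sqrt{q_k}$ is tame as well. By (\ref{mp}),
\begin{equation}\label{vint}
\int_{t_0}^t\|v\|\le\|v(t_0)\|+\int_{t_0}^t\|q\| ,
\end{equation}
and we conclude that
\begin{equation}\label{rup}
r_k\le Cr_1 .
\end{equation}

\emph{Step 5: $r_1$ is bounded.} Suppose that $r_1\to\infty$. By Lemma \ref{le:cons},
\begin{equation}\label{div}
\theta_k(t)\ge-C+c_1\int_0^{t-T_1}\frac{\dot r_1}{r_1}\longrightarrow\infty .
\end{equation}
Let $Z$ be the diameter of the set of $2N$ points $w_k,s_k$. We show that $Z$ becomes small, that it stays small, and that the phases then stop.

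Consider the graph on these $2N$ points whose weights are the coefficients $a_{kj}$, $\kappa_k$, $a_{kj}\omega_j/\omega_k$ and $g/(r_k\omega_k)$ along our solution. By (\ref{rlow}) and (\ref{omega}) the weights are bounded, $\omega_j/\omega_k\ge c$, and $g/(r_1\omega_1)\ge c$. This graph is therefore uniformly connected, with root $w_1$.

By (\ref{div}) there are arbitrarily large times $\bar t$ with $\theta_1(\bar t)=\pi/2$ modulo $2\pi$. Put $\bar r=r_1(\bar t)$. By (\ref{theta}), if $\bar t$ is large, all $\rho_k$ vanish on an interval $[\bar t,t_1]$ of length $c\bar r$. On this interval (\ref{clw}) and (\ref{cls}) form the linear consensus algorithm of the graph just described. Lemma \ref{le:cons} gives $Z(t_1)\le Ce^{-c\bar r}$, while $r_1(t_1)\le C\bar r$. Thus
\begin{equation}\label{small}
Z(t_1)\le1/r_1(t_1)\qquad\text{for arbitrarily large times }t_1 .
\end{equation}

For such a time, large enough, the conditions
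\begin{equation}\label{boot}
Z<\delta_0,\qquad r_kZ^2<1\quad\text{for all }k
\end{equation}
hold at $t_1$, by (\ref{rup}). As long as they continue to hold, all $\kappa_k$ vanish, the input (\ref{input}) is at most $C\beta$, and $W+|b|\le C\delta(w)$. Lemma \ref{le:loc}(b) and (\ref{Sest}) then give, with $\nu_1=\frac12\min(\nu,\frac12)$,
\begin{equation}\label{Zest}
Z(t)\le Ce^{-\nu_1(t-t_1)}Z(t_1)+C\int_{t_1}^te^{-\nu_1(t-\tau)}\beta(\tau)\,d\tau\le\frac C{r_1(t)} .
\end{equation}
The last inequality uses (\ref{slow}), (\ref{theta}) and (\ref{small}), and the constants do not depend on $t_1$. By (\ref{rup}), both $Z$ and $r_kZ^2$ are at most $C/r_1(t_1)$. Choose $t_1$ so large that this is less than $\frac12\min(\delta_0,1)$. By continuity, (\ref{boot}) and (\ref{Zest}) then hold for all $t\ge t_1$. Since $\beta\in L^2$, we obtain $Z\in L^2$.

Now take a large time $t_2$ with $\theta_1(t_2)=-\pi/2$ modulo $2\pi$. As long as all phases stay within $\pi/2$ of $\theta_1(t_2)$, we have $h(\theta_k)=0$ and $\|q\|\le CZ^2$. By (\ref{vint}), $\int_{t_2}^t\|v\|$ is then bounded independently of $t_2$ and $t$. So $\max_k\theta_k$ increases by at most $C/r_1(t_2)$. Also $\min_k\theta_k$ does not decrease, and $\delta(\theta(t_2))\le C/r_1(t_2)$. For large $t_2$ the phases therefore never leave this interval. This contradicts (\ref{div}).

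\medskip
\emph{Step 6: proof of (a) and (b).} By (\ref{rup}), all $r_k$ are bounded. Hence $v$ is integrable, $\theta$ is bounded, and $\omega_k\ge c$ by (\ref{omega}). The solution thus stays in a compact set of admissible states. Tame functions now belong to $L^2$. The functions $\|e\|$, $S$ and $h(\theta_k)$ are tame and Lipschitz, so they tend to zero. After a finite time we therefore have $\rho_k=1$, $\kappa_k=0$ and $\delta(w)\le\delta_0$. This proves (b), and Lemma \ref{le:loc}(b) with $\epsilon=0$ completes (a).

\medskip
\emph{Step 7: proof of (c).} Constants now depend only on $f$, $X$, $\nu$ and the graph. Consider the conditions $r_k<2$, $-\pi<\theta_k<0$, $|s_k-w_k|^2<1/2$ and $\delta(w)<\delta_0$. As long as they hold, $\rho_k=1$, $\kappa_k=0$, $h(\theta_k)=0$ and $\omega_k\in[1/2,1]$. Lemma \ref{le:loc}(b) gives the stated bound on $\delta(w)$. Then (\ref{peq}) and (\ref{mp}) give $S(t)\le C\delta_1e^{-\nu_1(t-t_0)}$, and (\ref{vint}) gives $\int_{t_0}^t\|v\|\le C\delta_1^2$. The last quantity bounds the displacement of every $r_k$ and $\theta_k$. For small $\delta_1$ the conditions therefore hold for all $t\ge t_0$. \qedp

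\begin{remark}
The threshold is exact for property (c). The linearization of $\dot w_k=f(w_k)+\D_kw$ along a synchronized solution has transition matrix $\Phi(t_0+t,t_0)\otimes D\varphi_t(x)$. Its gain for the seminorm $\delta$, maximized over $t_0$ and $x$, equals $\Delta(t)\max_X|D\varphi_t|$. By submultiplicativity this is at least $e^{(\lambda-\mu)t}$. So if $\lambda\ge\mu$, property (c) fails for every $\nu>0$.
\end{remark}

\section{Synchronization of nonlinear systems with output feedback}\label{sec:out}
We return to the agents (\ref{plant}). Assume that $x=(x',x'')$ and
\begin{equation}\label{free}
F(x,0)=\big(f(x'),\ Ax''+G(x')\big),
\end{equation}
where $f$ and $X$ are as before, $A$ is an $n''\times n''$ matrix and $G$ is $C^1$. Either block may be absent. Put $\mathcal X=X\times\RR^{n''}$. Following the architecture of \cite{WSA}, we synchronize reference generators and let each agent track its own generator.

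\begin{definition}
The agent is trackable on $\mathcal X$ if it has a time-invariant dynamic controller, with inputs $y$ and $x^r$, that has the following property. Let $x^r(t)\in\mathcal X$ be locally absolutely continuous, with $\dot x^r-F(x^r,0)$ decaying exponentially. Then every closed-loop solution is global, and $x-x^r$ and $u$ decay exponentially.
\end{definition}

\begin{lemma}\label{le:track}
Let $(A_0,B)$ be stabilizable and $(A_0,C)$ detectable. The system $\dot x=A_0x+B(u+\psi(y))$, $y=Cx$, is trackable on every compact set if $\psi$ is $C^1$, and on the whole space if $\psi=0$.
\end{lemma}
\emph{Proof:} Choose $K$ and $L$ such that $A_0+BK$ and $A_0+LC$ are Hurwitz, and use
\[
\dot{\hat x}=A_0\hat x+B(u+\psi(y))+L(C\hat x-y),\qquad u=K(\hat x-x^r)+\psi(Cx^r)-\psi(y).
\]
The error $\hat x-x$ solves a stable linear equation. The error $x-x^r$ solves a linear equation with matrix $A_0+BK$, forced by $BK(\hat x-x)$ and by $F(x^r,0)-\dot x^r$. Both errors decay exponentially, and so does $u$. \qedp

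\medskip
The choice $A_0=0$, $B=C=I$ covers all fully actuated agents. In general, let agent $k$ run (\ref{cl}) internally, together with
\begin{equation}\label{zeta}
\dot\zeta_k=A\zeta_k+G(w_k)+\D_k\zeta,
\end{equation}
and let it track the reference $x_k^r=(w_k,\zeta_k)$.

\begin{theorem}\label{th:out}
Assume that the agents satisfy (\ref{free}) and are trackable on $\mathcal X$. Assume that the graph is uniformly connected, that $\lambda<\mu$, and that all eigenvalues of $A$ have real part less than $\mu$. Let the initial state of (\ref{cl}) be admissible, and let all other initial states be arbitrary. Then $x_j-x_k$ and $u_k$ tend to zero exponentially. If the nonlinear block is absent, all $x_k$ converge exponentially to one solution of $\dot x=Ax$.
\end{theorem}
\emph{Proof:} By Theorem \ref{th:main}, $\delta(w)$ and $\dot w_k-f(w_k)$ decay exponentially. As in \cite{SS}, the homogeneous part of (\ref{zeta}) has transition matrix $\Phi(t,\tau)\otimes e^{A(t-\tau)}$. If $\ell_G$ is a Lipschitz constant of $G$ on $X$, then
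\[
\delta(\zeta(t))\le|e^{At}|\Delta(t)\delta(\zeta(0))+\ell_G\int_0^t|e^{A(t-\tau)}|\,\Delta(t-\tau)\,\delta(w(\tau))\,d\tau ,
\]
which decays exponentially. Hence so do $x_j^r-x_k^r$ and $\dot x_k^r-F(x_k^r,0)$, and trackability gives the first claim.

Without the nonlinear block, $\dot\zeta_1=A\zeta_1+\D_1\zeta$ with an exponentially decaying forcing term. This equation has an exponentially decaying solution. It is obtained by integrating forward on the stable subspace of $A$ and backward from infinity on the complementary spectral subspace. Subtracting it from $\zeta_1$ gives the required solution of $\dot x=Ax$. \qedp

\medskip
Since $\mu>0$, the linear case of Theorem \ref{th:out} and Lemma \ref{le:track} give the main result of \cite{SS}, with a controller of the same order.

One may ask whether another smooth coupling could dispense with any restriction on $\lambda$. It cannot, if the synchronized motions are to be stable to first order. Consider any closed loop of the form
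\begin{equation}\label{gen}
\dot\xi_k=\mathcal F\Big(\xi_k,\ \sum_ja_{kj}\big(M(\xi_j)-M(\xi_k)\big)\Big),\qquad x_k=Q\xi_k,
\end{equation}
where $\mathcal F$ and $M$ are $C^1$ and $Q$ is a matrix. Say that it {\it preserves free motions} if there is a $C^1$ map $\iota$ such that the solutions of $\dot\xi=\mathcal F(\xi,0)$, $\xi(0)=\iota(x)$, $x\in X$, stay in one compact set and satisfy $Q\xi(t)=\varphi_t(x)$. System (\ref{cl}) has this property, with $\iota$ giving the rest state.

\begin{theorem}\label{th:nec}
Suppose that (\ref{gen}) preserves free motions and that $0<\lambda'<\lambda$. Take $N=2$, $a_{12}=0$, $a_{21}=a$ and $\xi_k(0)=\iota(x_k(0))$. Let $J_a(t,x)$ be the derivative of $x_2(t)-x_1(t)$ with respect to $x_2(0)$ at $x_1(0)=x_2(0)=x$. Then there are arbitrarily small $a>0$ such that
\[
\limsup_{t\to\infty}\frac1t\log\max_{x\in X}|J_a(t,x)|>\lambda'.
\]
\end{theorem}
\emph{Proof:} We use subharmonicity in a parameter, in the manner of Herman \cite{He}. We have $J_a=Q\Psi_aD\iota$, where $\Psi_a$ is the transition matrix of $D_1\mathcal F-aD_2\mathcal F\,DM$ along the free solution. This defines $J_a$ as an entire function of $a\in\mathbb C$. The functions
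\[
U_m(a)=\max\Big(\lambda',\ \frac1m\log\max_{x\in X}|J_a(m,x)|\Big),\qquad m=1,2,\dots,
\]
are continuous and subharmonic. Since $J_0=D\varphi_t$, we have $U_m(0)\to\lambda$.

If the claim fails, there is $a_0>0$ such that $U_m(a)\to\lambda'$ for all $a\in(0,a_0)$. By compactness, the $U_m$ have a common upper bound $\bar U$ on $|a|\le a_0$. Let $0<\varepsilon<\sqrt{a_0/2}$, and consider $z\mapsto U_m(\varepsilon^2+z^2)$ on the upper half-disc of radius $\sqrt{a_0/2}$. The diameter corresponds to values $a\in(0,a_0)$, and $z=i\varepsilon$ corresponds to $a=0$. Let $\varpi_\varepsilon$ be the harmonic measure of the circular arc at $i\varepsilon$. Subharmonicity and bounded convergence give $\lambda\le(1-\varpi_\varepsilon)\lambda'+\varpi_\varepsilon\bar U$. As $\varepsilon\to0$ we have $\varpi_\varepsilon\to0$, which is a contradiction. \qedp

\section{Extensions and Generalizations}\label{sec:ext}
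\subsection{Systems with a global attractor}
Convexity is needed only in the coordinates used by the reference generator. For dissipative systems suitable coordinates always exist. The topological argument is the one used for equilibria in \cite{GSW}, and it does not give the coordinates explicitly.

\begin{theorem}\label{th:diss}
Let $F(\cdot,0)$ be a $C^\infty$ vector field on $\RR^n$ with a compact, invariant, globally asymptotically stable set $\mathcal A$. Let $\lambda_{\mathcal A}$ be the exponent (\ref{lambda}) with $\mathcal A$ in place of $X$. Assume that the agent is trackable on every compact set. Then one controller solves the synchronization problem, from all initial states of the agents, on every uniformly connected graph with $\mu>\lambda_{\mathcal A}$.
\end{theorem}
\emph{Proof:} Append equations $\dot z=-z$ to the free dynamics so that the dimension is at least six. This does not change $\max(\lambda_{\mathcal A},0)$. By the converse Lyapunov theorem \cite{LSW}, there is a smooth proper function $V\ge0$ that vanishes exactly on $\mathcal A$ and has negative derivative along solutions elsewhere. The set $\mathcal K=\{V\le1\}$ is a compact forward invariant manifold with boundary.

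Since $V$ has no critical points outside $\mathcal A$, the set $\{V\ge1\}$ is diffeomorphic to $\partial\mathcal K\times[1,\infty)$. Hence $\mathcal K$ is a deformation retract of Euclidean space and is contractible. For large $c$, the homotopy equivalence $\{V\ge c\}\subset\{V\ge1\}$ factors through the complement of a ball. Hence $\partial\mathcal K$ is simply connected. A compact contractible smooth manifold of dimension at least six with simply connected boundary is diffeomorphic to a closed ball \cite[\S9, Proposition A]{Mi}.

Let $X$ be that ball, and let $f$ be the transported vector field, extended smoothly. The exponent (\ref{lambda}) is invariant under diffeomorphisms. It has the same value on $\mathcal K$ as on $\mathcal A$: a strict bound on $|D\varphi_P|$ over $\mathcal A$ holds on a neighborhood, and this neighborhood contains $\varphi_t(\mathcal K)$ for all large $t$. So Theorem \ref{th:main} applies. Map $w_k$ back to $\mathcal K$, discard the appended coordinates, and track the result. \qedp

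\subsection{Convergence to a single solution}
By Theorem \ref{th:main}(a), on each late time window of fixed length the agents are exponentially close to a free solution. This solution may depend on the window. A spectral gap removes the dependence, by a standard shadowing argument (compare \cite{BH}). Let $\Omega$ be the limit set of $w_1$. It is compact, and it is invariant under $\varphi_t$ because $u_1\to0$.

\begin{theorem}
In the setting of Theorem \ref{th:main}, suppose that there are $P>0$ and projections $\Pi(x)$, continuous in $x\in\Omega$, with $D\varphi_P(x)\Pi(x)=\Pi(\varphi_P(x))D\varphi_P(x)$. Suppose that $e^{\nu P}D\varphi_P(x)$ strictly contracts the nonzero vectors in the range of $\Pi(x)$ and strictly expands those in its kernel. Then there is a solution of $\dot x=f(x)$, defined for all large $t$, such that $w_k(t)-x(t)=O(e^{-\nu t})$ for all $k$.
\end{theorem}
\emph{Proof:} Let $o_m\in\Omega$ be a point nearest to $\bar w_m=w_1(mP)$. Put $\Pi_m=\Pi(o_m)$ and
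\[
A_m=\Pi_{m+1}D\varphi_P(o_m)\Pi_m+(I-\Pi_{m+1})D\varphi_P(o_m)(I-\Pi_m).
\]
We have $\bar w_{m+1}-\varphi_P(\bar w_m)=O(e^{-\nu Pm})$ and $\bar w_m-o_m\to0$. Hence $o_{m+1}-\varphi_P(o_m)\to0$ and $A_m-D\varphi_P(\bar w_m)\to0$. For large $m$, the sequence $e^{\nu P}A_m$ therefore has an exponential dichotomy with projections $\Pi_m$.

Write the equation $\bar w_{m+1}+z_{m+1}=\varphi_P(\bar w_m+z_m)$ as $z_{m+1}=A_mz_m+R_m(z_m)$. Then $R_m(0)=O(e^{-\nu Pm})$, and $DR_m(z)\to0$ as $m\to\infty$ and $z\to0$. Sum forward on the ranges of the $\Pi_m$ and backward on their kernels. This gives a right inverse of $z\mapsto(z_{m+1}-A_mz_m)_{m\ge m_0}$ that is bounded for the norm $\sup_me^{\nu Pm}|z_m|$, uniformly in large $m_0$. For large $m_0$, the contraction principle on a ball of fixed radius gives a solution $z_m=O(e^{-\nu Pm})$. Let $x$ be the orbit through the points $\bar w_m+z_m$, and apply Gronwall's inequality between the sampling times. \qedp

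\medskip
The gap condition holds for suitable $\nu$ and $P$ if $\Omega$ is an equilibrium, a periodic orbit or a uniformly hyperbolic set. It also holds, with $\Pi=0$, if $f$ is divergence free and $\lambda=0$, since then $|D\varphi_P(x)^{-1}|\le|D\varphi_P(x)|^{n-1}$.

\section{Examples}\label{sec:ex}
The first example shows that diffusive coupling alone does not give Theorem \ref{th:main}. The other two have positive exponents.

\medskip
\emph{Example 1: Duffing oscillators}\\
Consider
\[
\dot x_1=x_2,\qquad \dot x_2=-x_1-x_1^3+u,\qquad y=x_1 .
\]
Let $X$ be a sublevel set of the convex energy $x_1^2/2+x_1^4/4+x_2^2/2$. Every ergodic measure is carried by the center or by a periodic orbit whose multipliers both equal one. So $\lambda=0$. By Lemma \ref{le:track} and Theorem \ref{th:out}, one controller synchronizes these oscillators over every uniformly connected graph.

Now apply the diffusive coupling to two fully actuated copies, with $a_{12}=0$ and $a_{21}=a$, so that $\mu=a$. Let $w_1$ be a small nonzero free oscillation. Its period $\tau$ lies in $(\pi,2\pi)$, and
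\[
\dot w_2=f(w_2)+a(w_1(t)-w_2).
\]
For $a=0$, the solution $w_2=0$ has the nonreal multipliers $e^{\pm i\tau}$. By the implicit function theorem it continues to a $\tau$-periodic solution of size $O(a)$. Its multipliers remain complex conjugate and have product $e^{-2a\tau}$. For small $a>0$ this solution is therefore asymptotically stable and stays away from $w_1$. Synchronization fails although $\lambda<\mu$.

\medskip
\emph{Example 2: Van der Pol oscillators}\\
Consider
\[
\dot x_1=x_2+\varepsilon(x_1-x_1^3/3)+u,\qquad \dot x_2=-x_1,\qquad y=x_1,\qquad 0<\varepsilon\le2 .
\]
The global attractor is the region enclosed by the limit cycle. The ergodic measures are carried by the origin and by the cycle, with top exponents $\varepsilon/2$ and $0$. Lemma \ref{le:track} and Theorem \ref{th:diss} give synchronization from all initial states on every uniformly connected graph with $\mu>\varepsilon/2$.

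\medskip
\emph{Example 3: Lorenz systems}\\
Consider
\[
\dot x_1=10(x_2-x_1)+u,\qquad \dot x_2=28x_1-x_2-x_1x_3,\qquad \dot x_3=x_1x_2-\tfrac83x_3,\qquad y=x_1 .
\]
A large ball $X$ centered at $(0,0,38)$ is forward invariant. With $u=-K(y-x_1^r)$ and $z=x-x^r$,
\[
\tfrac12\tfrac d{dt}|z|^2=-(K+10)z_1^2-z_2^2-\tfrac83z_3^2+(38-x_3^r)z_1z_2+x_2^rz_1z_3+z^T\big(F(x^r,0)-\dot x^r\big).
\]
For large $K$, depending only on $X$, the quadratic form is negative definite uniformly in $x^r\in X$. So the agent is trackable on $X$. Theorem \ref{th:out} synchronizes these chaotic agents from all initial states on every uniformly connected graph with $\mu>\lambda$. Here $\lambda$ accounts for all trajectories in $X$, including the equilibria.

\section{Conclusion and future work}
On uniformly connected graphs, the local criterion $\lambda<\mu$ becomes sufficient for global exponential synchronization when the diffusive coupling is supplemented with $n+4$ controller states. This holds on compact convex forward invariant sets. For trackable agents it extends to output feedback and to smooth systems with a global attractor. Several questions remain open. We have no explicit bound on the duration of the transient. The states $r_k$ integrate the disagreement and may drift under persistent noise. Finally, the proof uses a root that is the same in all time windows.

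\end{document}
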